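\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib,algorithm,algorithmic,xcolor,mdframed}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newmdtheoremenv[backgroundcolor=black!10,hidealllines=true]{theorem}{Theorem}
\newmdtheoremenv[backgroundcolor=black!10,hidealllines=true]{corollary}{Corollary}
\newmdtheoremenv[backgroundcolor=black!10,hidealllines=true]{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathfrak{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\title{Training with ML-labeled Data at a Near-Optimal Cost in True Labels}
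\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
True labels are often the most expensive input to training, whereas labels produced by a machine learning (ML) predictor are cheap but may be wrong. Sfyraki and Wang recently showed that ML-labeled data improve the constant in the convergence rate of SGD on smooth nonconvex problems. Their guarantee still takes order $\varepsilon^{-4}$ true labels to reach gradient norm $\varepsilon$, and variance reduction brings this only to $\varepsilon^{-3}$. We show that $\tilde O(\sigma_*^2/\varepsilon^2+G/\varepsilon)$ true labels and $\tilde O(\varepsilon^{-3})$ ML-labeled samples suffice whenever the labels are discrete or can be rounded accurately. Here $G$ bounds the gradients, and $\sigma_*^2$ is the gradient variance that the ML labels leave unexplained. The label count is independent of the dimension and depends only polylogarithmically on the smoothness, the initial gap, and the number of classes. Its leading term is optimal up to logarithmic factors. The same label count holds in zeroth-order optimization. For arbitrary labels, under exactly the assumptions and sample budget of Sfyraki and Wang, our first-order method improves their rate from $T^{-1/2}$ to $\tilde O(T^{-2/3})$.
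\end{abstract}

\section{Introduction}

Stochastic gradient methods draw new examples at every iteration, so their use of data grows with the length of the run. On smooth nonconvex problems, stochastic gradient descent (SGD) reaches gradient norm $\varepsilon$ with $O(\varepsilon^{-4})$ examples \citep{ghadimi}. If every sample loss is smooth, recursive variance reduction lowers this to order $\varepsilon^{-3}$ \citep{fang,cutkosky,li}. Yet estimating one gradient to accuracy $\varepsilon$ takes only $O(\varepsilon^{-2})$ examples. When each example must be annotated by a person, this difference is expensive.

We work in the setting of \citet{sfyraki}. The learner can draw i.i.d.\ pairs $(\bx,y)$ with true labels, and also unlabeled feature vectors from the same marginal distribution. A fixed predictor $f$ supplies an ML label $f(\bx)$ for any feature vector. The goal is to find an approximate stationary point of
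\begin{equation}
\loss(\bw):=\E_{(\bx,y)}[\ell(\bw;\bx,y)],\qquad \bw\in\mathbb{R}^d,
\end{equation}
and progress is measured by $\bar\Xi_T:=\frac1T\sum_{t=1}^T\E\|\nabla\loss(\bw_t)\|^2$. We ask: \emph{Can ML-labeled data make a whole training run as cheap, in true labels, as a single gradient estimate?}

Existing methods descend from prediction-powered inference \citep{ppi,ppipp}, which uses ML labels as a control variate. At each step they draw $n$ labeled and $N$ unlabeled points. They add to the labeled gradient a multiple $\lambda$ of the difference between the ML-label gradients on the two batches. \citet{shoham} tune $\lambda\in[0,1]$ online and obtain a rate of order $T^{-1/2}$ with a reduced variance. \citet{frankel} allow a controlled bias as well. \citet{sfyraki} tune $\lambda\in\mathbb{R}$ by Follow-the-Leader. For $\beta$-smooth losses with gradients bounded by $G$, their main theorem reads
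\begin{equation}\label{eq:source}
\bar\Xi_T\le\frac{2\beta\Delta_1+\sigma_{\mathrm{red}}^2}{\sqrt T}+\frac{8G^2(1+2C_0)(3+\log T)}{T^{3/2}}.
\end{equation}
Here $\Delta_1$ is the initial optimality gap, $\sigma_{\mathrm{red}}^2$ is the variance bound left by the best constant weight, and $C_0$ is the second moment of the largest weight played, which their assumptions do not bound. All of these methods spend new true labels at every step, and \eqref{eq:source} needs order $\varepsilon^{-4}$ of them. To our knowledge, the best dimension-free count under these assumptions is the $\varepsilon^{-3}$ of variance reduction, which ignores ML labels altogether.

We answer the question affirmatively, up to logarithmic factors and a lower-order term, for labels that are discrete or can be rounded. Our method trains on unlabeled points, using a \emph{label model} that it corrects along the way. One fixed labeled sample decides when corrections are needed, and the ML labels reduce the variance of these decisions. With $m_0$ true labels and $M$ ML-labeled points in total, we obtain
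\begin{equation}\label{eq:headline}
\bar\Xi_T=\tilde O\left(\frac{\bar\sigma_*^2}{m_0}+\frac{G^2}{m_0^2}+\frac{\beta\Delta_1+G^2}{M^{2/3}}\right),
\end{equation}
where $\bar\sigma_*^2$ is the average variance left by the best weight \emph{at each iterate}. The cost of optimization, $\beta\Delta_1$, is thus charged to the ML-labeled data. The exponent of the number of true labels rises from $1/2$ in \eqref{eq:source}, and $2/3$ with variance reduction, to the optimal value $1$. No analogue of $C_0$ appears. Our main theorem also covers arbitrary labels, for which it gives the exponent $2/3$.

We then turn to zeroth-order optimization. There the bound of \citet{sfyraki} needs order $d\varepsilon^{-4}$ true labels, while ours needs $\tilde O(\varepsilon^{-2})$ in every dimension.

These gains concern samples. Our algorithms run in polynomial time, but they evaluate the loss far more often than SGD does. They draw on ideas from adaptive data analysis, where the closest work is the hierarchical scheme of \citet{gribelyuk}. Appendix~\ref{app:related} explains the relation.

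\section{First-Order Optimization with Few True Labels}\label{sec:first}

\noindent\textbf{Notations.}
Norms are Euclidean, $\Var(\bv):=\E\|\bv-\E\bv\|^2$, and $\clip$ is the projection of $\mathbb{R}$ onto $[-1,1]$. We write $Q[h]$ for the integral of $h$ against a finite measure $Q$, and we set $\Delta_1:=\loss(\bw_1)-\inf\loss$. The letter $C$ denotes absolute constants. All functions are assumed measurable.

Before seeing any data, the learner fixes a list $\Y(\bx)$ of $K\ge1$ candidate labels for each $\bx$, and a rule that rounds $(\bx,y)$ to some $\hat y\in\Y(\bx)$. Let $P$ be the law of $(\bx,\hat y)$, and let $\rho$ be any number such that
\[
\E\|\nabla\ell(\bw;\bx,y)-\nabla\ell(\bw;\bx,\hat y)\|^2\le\rho^2\qquad\text{for all }\bw .
\]
In classification, $\Y(\bx)$ is the set of classes and $\rho=0$. In regression with bounded labels and a gradient that is Lipschitz in the label, a uniform grid gives $\rho=O(1/K)$. If nothing is known about the labels, one can take $\Y(\bx)=\{f(\bx)\}$.

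\subsection{Our Methods}

Algorithm~\ref{alg:first} takes integers $T\ge m\ge4$, $N\ge1$, $n\ge0$ and $R\ge1$. Here $m$ is the size of the reused labeled sample, $N$ and $n$ are batch sizes, and $R$ bounds the weight on the ML labels. The main case is $n=0$, in which no further true label is ever drawn. We set
\begin{gather*}
L:=\lceil\log_2m\rceil,\qquad s:=\lfloor m/L\rfloor,\qquad J:=\lceil\log_2(2Tm^2)\rceil,\qquad \Gamma:=\{i/m: i\in\mathbb{Z},\ |i|\le(R+1)m\},\\
k:=2TLJ|\Gamma|^3,\qquad I:=\log(4km^2),\qquad a_0:=(1+\log(Km))\,I/s,\qquad a:=14a_0 .
\end{gather*}

\noindent\textbf{A chain of measures.}
Round the $m$ labels, form disjoint groups $S_1,\dots,S_L$ of $s$ pairs each, and let $S_0:=\emptyset$. Each level $j=0,\dots,L$ keeps a function $u_j(\bx,z)$, $z\in\Y(\bx)$, which is initially zero. With sums over labels ranging over $\Y(\bx)$, define
\begin{gather}
\pi_0(z|\bx):=\frac{e^{u_0(\bx,z)}}{\sum_{z'}e^{u_0(\bx,z')}},\qquad
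\pi_j(z|\bx):=\frac{e^{u_j(\bx,z)}}{Km+\sum_{z'}e^{u_j(\bx,z')}}\quad(j\ge1),\notag\\
Q_j[h]:=\frac1s\sum_{(\bx,z)\in S_j}e^{u_j(\bx,z)}h(\bx,z)+\E_{\bx}\sum_z\pi_j(z|\bx)\,h(\bx,z).\label{eq:Q}
\end{gather}
We call $\pi_0$ the label model. Note that $Q_0$ is a probability measure with the same feature marginal as $P$. For $j\ge1$, the measure $Q_j$ reweights $S_j$ and may also put mass outside it.

\medskip\noindent\textbf{Tests.}
At the current iterate $\bw$, a direction $\zeta$ defines the \emph{probe} $D_\zeta(\bx,z):=\langle\zeta,\nabla\ell(\bw;\bx,z)\rangle$. Let $B:=6G\sqrt{\log m}$. The \emph{tests} of $\zeta$ are the functions
\begin{equation}\label{eq:test}
h(\bx,z)=\frac\tau2\left[\clip\Big(\frac{D_\zeta(\bx,z)}B\Big)-\clip\Big(\frac{\lambda D_\zeta(\bx,f(\bx))}B+\theta\Big)\right],\qquad \lambda,\theta,\tau\in\Gamma,\ |\tau|\le1 .
\end{equation}
They satisfy $|h|\le1$. The second term is the prediction-powered control variate. We test every weight in the grid, so none has to be tuned.

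\medskip\noindent\textbf{Corrections.}
Link $j\in\{1,\dots,L\}$ joins levels $j-1$ and $j$. A \emph{comparison} is a pair $(j,h)$ of a link and a test, for which we write
\begin{equation}\label{eq:phi}
\phi:=\frac1{32L}\Big(h+\frac{2j-1}{2L}h^2\Big),\qquad Z:=Q_{j-1}[\phi]-Q_j[\phi],\qquad V:=Q_{j-1}[\phi^2]+Q_j[\phi^2].
\end{equation}
Consider the following predicate of $m$ unlabeled points: ``$Z-3V>2a$ when $\E_\bx$ in \eqref{eq:Q} is replaced by the average over these points.'' We submit it to the \emph{referee} of link $j$, which accepts or rejects. Each referee is a copy of the reusable holdout of \citet{feldman}, with its own unlabeled pool (Lemma~\ref{lem:fs}). An acceptance triggers the update
\begin{equation}\label{eq:correct}
\textbf{(Correction)}\qquad u_{j-1}\gets u_{j-1}-\phi,\qquad u_j\gets u_j+\phi/2 .
\end{equation}

\noindent\textbf{Gradient estimate.}
We track the means of a sequence of functions $\psi_1,\psi_2,\dots$ with the STORM recursion \citep{cutkosky}. Starting from $\bv_0=0$ and $\psi_0=0$, and using fresh batches $\mathcal B_i$ of size $N$, it sets
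\begin{equation}\label{eq:storm}
\bv_i=\Big(1-\frac1N\Big)\bv_{i-1}+\frac1N\sum_{\xi\in\mathcal B_i}\Big[\psi_i(\xi)-\Big(1-\frac1N\Big)\psi_{i-1}(\xi)\Big].
\end{equation}

\begin{algorithm}[t]
\caption{Training with a corrected label model}\label{alg:first}
\begin{algorithmic}[1]
\REQUIRE Initial point $\bw_1$, step size $\eta$, and groups $S_1,\dots,S_L$. Set $t=1$ and $u_0=\dots=u_L=0$.
\FOR{rounds $i=1,2,\dots$, as long as $t\le T$}
\STATE Apply \eqref{eq:storm} to $\psi_i(\bx):=\sum_z\pi_0(z|\bx)\nabla\ell(\bw_t;\bx,z)$ with $N$ unlabeled points, obtaining $\bv_i$.
\STATE If $n=0$, set $\bv_i':=0$. Otherwise apply \eqref{eq:storm} to $\psi_i'(\bx,y):=\nabla\ell(\bw_t;\bx,y)-\nabla\ell(\bw_t;\bx,\hat y)$ with $n$ fresh labeled points (and $n$ in place of $N$), obtaining $\bv_i'$.
\STATE Draw $J$ independent directions from $\mathcal N(0,I_d)$ and form their tests \eqref{eq:test} at $\bw_t$.
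\STATE If fewer than $m$ corrections have been made, submit the comparisons $(j,h)$ in a fixed order. At the first acceptance, apply \eqref{eq:correct} and end the round.
\STATE If no correction was made in this round, set $\bw_{t+1}=\bw_t-\eta(\bv_i+\bv_i')$ and increase $t$ by one.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A run has at most $T+m\le2T$ rounds and at most $k$ comparisons. Each $u_j$ is stored as a list of at most $m$ corrections.

\medskip\noindent\textbf{Algorithm Design Principle.}
The iterates depend on the labeled sample, so reusing it risks overfitting. In Algorithm~\ref{alg:first}, the group $S_j$ influences the run only through the corrections on its two links. Its overfitting is therefore proportional to their number. The groups near level $0$ may take part in many corrections, and we allow them to overfit.

The factor $1/2$ in \eqref{eq:correct} keeps this from spreading along the chain. It preserves the identity $\sum_j2^ju_j=0$, and it makes a correction on link $j$ lower a weighted potential by at least $2^{j-1}a$. Overfitting can account for only a fraction of this decrease. It follows that link $j$ is corrected fewer than $2^{L-j}$ times. In particular, the last link is never corrected, so $S_L$ stays as accurate as a fresh sample. A gradient step is taken only when all neighboring levels agree, and then the accuracy of $S_L$ passes down the chain to the label model.

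\subsection{Theoretical analysis}

In the assumptions below, $z$ ranges over $y$, $f(\bx)$ and the candidates in $\Y(\bx)$.
\begin{assumption}[Finite gap]\label{A1} $\Delta_1<\infty$.\end{assumption}
\begin{assumption}[Smooth losses]\label{A2} Each map $\bw\mapsto\nabla\ell(\bw;\bx,z)$ is $\beta$-Lipschitz.\end{assumption}
\begin{assumption}[Bounded gradients]\label{A3} $\|\nabla\ell(\bw;\bx,z)\|\le G$ for all $\bw$.\end{assumption}
For $\Y(\bx)=\{f(\bx)\}$ these are the assumptions of \citet{sfyraki}, whose variance condition follows from Assumption~\ref{A3}. We may and do take $\rho\le2G$. The quality of the ML labels enters through
\[
\sigma_*^2(\bw):=\min_{|\lambda|\le R}\Var\big(\nabla\ell(\bw;\bx,y)-\lambda\nabla\ell(\bw;\bx,f(\bx))\big),\qquad
\bar\sigma_*^2:=\frac1T\sum_{t=1}^T\E[\sigma_*^2(\bw_t)]\le G^2 .
\]
Thus $\sigma_*^2(\bw)$ is the variance per true label of the prediction-powered gradient, given unlimited unlabeled data and the best weight in $[-R,R]$ for the point $\bw$. Finally, let
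\[
\Lambda:=\log^3(m)\log(Km)\log(RT),\qquad
\mathcal E:=\frac{\Lambda(\bar\sigma_*^2+\rho^2)}m+\frac{\Lambda^2G^2\log m}{m^2}.
\]

\begin{theorem}\label{th:first}
Under Assumptions~\ref{A1}--\ref{A3}, Algorithm~\ref{alg:first} with $\eta=1/(6\beta)$ uses at most $m+2nT$ true labels and $2NT+C\Lambda m^{3/2}$ ML-labeled points, and it satisfies
\[
\bar\Xi_T\le\frac{12\beta\Delta_1}T+C\left(\frac{\Lambda G^2}T+\frac{G^2}{N^2}+\frac{\rho^2}{(n+1)^2}+\mathcal E\right).
\]
\end{theorem}

The algorithm needs to know neither $\Delta_1$ nor any variance. Since $R$ enters the bound only through its logarithm, the range of weights can be very wide. To compare with earlier work, we express the result in terms of total sample sizes.

\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold, and that $m_0$ true labels and $M$ ML-labeled points are available. The parameters can be chosen so that the following hold, where $\tilde O$ hides powers of $\log(4KRM)$.

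\smallskip\noindent\emph{(a)} If $\rho\le G/m_0$, and in particular in classification, then \eqref{eq:headline} holds.

\smallskip\noindent\emph{(b)} For any $\rho$,
\[
\bar\Xi_T=\tilde O\left((\beta\Delta_1+G^2)\left[\frac1{m_0}+\Big(\frac{\rho}{Gm_0}\Big)^{2/3}+\frac1{M^{2/3}}\right]\right).
\]
\end{corollary}

Suppose that $\sigma_*(\bw)\le\sigma_*$ everywhere and $\varepsilon\le G$. Part (a) gives $\bar\Xi_T\le\varepsilon^2$ with
\[
\tilde O\Big(\frac{\sigma_*^2}{\varepsilon^2}+\frac G\varepsilon\Big)\ \text{true labels}\qquad\text{and}\qquad
\tilde O\Big(\frac{(\beta\Delta_1+G^2)^{3/2}}{\varepsilon^3}\Big)\ \text{ML-labeled points}.
\]
For instance, if $f$ is a classifier with error rate $p$, then $\lambda=1$ shows that we can take $\sigma_*^2=4pG^2$.

Part (b), with $\Y(\bx)=\{f(\bx)\}$ and $\rho=2G$, applies to every problem covered by \eqref{eq:source}. Given the samples that $T$ steps of that method consume, it yields $\tilde O(T^{-2/3})$ in place of $O(T^{-1/2})$. In this worst case the exponent is the familiar one from variance reduction. The bound improves as $\rho$ decreases, and part (a) is the regime in which the label count becomes near-optimal. A standard two-point argument gives the matching lower bound.

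\begin{theorem}\label{th:lower}
Let $\beta,G>0$, $0<\sigma\le G/2$ and $m_0\ge1$. There are two problems with binary labels that satisfy Assumptions~\ref{A1}--\ref{A3}, $\sigma_*(\cdot)\le\sigma$ and $\beta\Delta_1\le\sigma^2$, and that have the following property. For any algorithm with $m_0$ true labels and unlimited ML-labeled data, the output $\hat\bw$ satisfies $\E\|\nabla\loss(\hat\bw)\|^2\ge\sigma^2/(32m_0)$ on one of them.
\end{theorem}

The proofs are in Appendix~\ref{app:first}.

\section{Zeroth-Order Optimization with Few True Labels}\label{sec:zeroth}

\subsection{Our Methods}

The tests \eqref{eq:test} involve only directional derivatives, which two function values can approximate. Our zeroth-order method is Algorithm~\ref{alg:first} with two changes. First, the probes become
\[
D_\zeta(\bx,z):=\frac{\ell(\bw+\mu\zeta;\bx,z)-\ell(\bw;\bx,z)}\mu,\qquad \mu:=\frac{G}{18\beta(d+2)(R+1)m}.
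\]
Second, lines 2 and 3 are dropped, and line 6 uses the Gaussian estimator of \citet{nesterov}. That is, it draws a fresh $\zeta\sim\mathcal N(0,I_d)$ and a fresh batch $\mathcal B$ of $N$ unlabeled points, and sets
\[
\bw_{t+1}=\bw_t-\eta\bq_t,\qquad \bq_t:=\frac1N\sum_{\bx\in\mathcal B}\sum_z\pi_0(z|\bx)D_\zeta(\bx,z)\,\zeta .
\]

\subsection{Theoretical analysis}

\begin{theorem}\label{th:zeroth}
Under Assumptions~\ref{A1}--\ref{A3}, the zeroth-order method with $\eta=\frac{1}{2\beta(d+2)}\min\{1,\sqrt{N(d+2)/T}\}$ uses at most $m$ true labels and $NT+C\Lambda m^{3/2}$ ML-labeled points, and it satisfies
\[
\bar\Xi_T\le\frac{8\beta\Delta_1(d+2)}T+(8\beta\Delta_1+2G^2)\sqrt{\frac{d+2}{NT}}+C(\rho^2+\mathcal E).
\]
\end{theorem}

The corresponding bound of \citet{sfyraki} is of order $\sqrt{d/T}$, with new true labels at each of the $T$ steps. In Theorem~\ref{th:zeroth}, the terms containing $d$ are reduced by ML-labeled data alone. When $\rho=0$, accuracy $\varepsilon$ thus takes $\tilde O(\sigma_*^2/\varepsilon^2+G/\varepsilon)$ true labels, and the dimension affects this count only through $\log T$. The proof is in Appendix~\ref{app:zeroth}.

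\section{Discussion and Future Directions}

For labels that can be rounded, ML-labeled data reduce the true-label cost of nonconvex training to nearly that of estimating one gradient. Several questions remain. Our constants are large, the search over tests is expensive, and we have run no experiments, so a practical version is still to be found. We do not know whether the exponent $2/3$ can be improved for arbitrary labels. Nor do we know whether $\varepsilon^{-3}$ unlabeled samples are necessary when samples may be reused.

\appendix

\section{More Related Works}\label{app:related}

\paragraph{Adaptive Data Analysis.}
Over a finite universe $U$, private multiplicative weights \citep{hardt} answers adaptive statistical queries to accuracy $\alpha$ with a sample size proportional to $\alpha^{-3}$ \citep{bassily}. \citet{lyu} show that this is nearly tight for mechanisms that must also be accurate on their own sample. \citet{gribelyuk} use a hierarchy of estimators, correctors and learners. For a finite universe, they add a multiplicative-weights learner that makes $O(\log|U|/\alpha^2)$ corrections. Our chain is a hierarchy in the same spirit. We claim no priority for hierarchical reuse of a sample, and no new bound for queries over a finite universe.

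Lemma~\ref{lem:chain} is the statement that our problem requires. The features range over an arbitrary space and are known only through samples, only the label list is finite, and the error scales with the second moment of the test. Its proof does not use the results of \citet{gribelyuk}. The replay argument in Lemma~\ref{lem:replay} is the description-length method of \citet{dwork} and \citet{blum}. Correcting a predictor until it passes a family of tests is the idea behind multicalibration \citep{hebert}.

\paragraph{Samples versus Oracle Calls.}
\citet{foster} separate these two costs for stationary points of convex objectives. For nonconvex objectives, uniform convergence of gradients gives a sample size of order $\varepsilon^{-2}$ at the price of a factor $d$ \citep{mei}. The $\Omega(\varepsilon^{-3})$ lower bound of \citet{arjevani} counts oracle calls, so it does not conflict with our label count. \citet{ao} combine ML labels with SVRG for convex empirical objectives and prove convergence up to an error floor that depends on the predictions.

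\section{Proofs of the Theoretical Results in Section~\ref{sec:first}}\label{app:first}

Lemmas~\ref{lem:decisions}--\ref{lem:bias} hold for both the first- and the zeroth-order method. Put $A:=100L^2a$. The definitions of the parameters give
\begin{equation}\label{eq:params}
a_0\ge 2/m,\qquad ma\le mA\le C\Lambda,\qquad 2^{L-1}<m\le2^L,\qquad |\phi|\le|h|/(16L).
\end{equation}
We use one external result. It is the theorem on verification queries in Section~1 of \citet{feldman}, applied to $\{0,1\}$-valued estimators with the guess $0$, quantile $1/5$ and slack $1/10$. Their answer ``No'' is our ``accept.''

\begin{lemma}[\citealp{feldman}]\label{lem:fs}
Let $t,c,k\ge1$ be integers and let $\delta\in(0,1/4)$. There is an efficient mechanism that holds $O(t\sqrt{c\log(1/\delta)}\log(k/\delta))$ i.i.d.\ samples from an unknown distribution and receives up to $k$ adaptively chosen predicates of $t$ points. It accepts or rejects each one, and it halts after $c$ acceptances. With probability at least $1-\delta$, it accepts every predicate that holds with probability at least $9/10$ on $t$ fresh samples, and it rejects every predicate that holds with probability below $4/5$.
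\end{lemma}

Each referee uses $t=c=m$ and $\delta=1/(Lm^2)$. The $L$ pools thus contain at most $C\Lambda m^{3/2}$ points in total. Together with the bound of $2T$ on the number of rounds, this gives the sample counts in Theorems~\ref{th:first} and~\ref{th:zeroth}.

\begin{lemma}\label{lem:decisions}
With probability at least $1-1/m^2$, every accepted comparison has $Z\ge2V+a$, and every rejected comparison has $Z\le4V+3a$.
\end{lemma}
\begin{proof}
Fix a comparison. The random part of the estimate of $Z-3V$ is the average over $m$ points of
\[
X(\bx):=\sum_z\pi_{j-1}(z|\bx)(\phi-3\phi^2)(\bx,z)-\sum_z\pi_j(z|\bx)(\phi+3\phi^2)(\bx,z).
\]
We have $|\phi\pm3\phi^2|\le2|\phi|$, and the weights $\pi_{j-1}+\pi_j$ sum to at most $2$. By Cauchy--Schwarz, $\E X^2\le8V$. By Chebyshev's inequality, on fresh points the estimate errs by $V+a$ or more with probability at most
\[
\frac{8V}{m(V+a)^2}\le\frac2{ma}<\frac1{10}.
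\]
Hence the predicate holds with probability at least $9/10$ if $Z>4V+3a$, and with probability at most $1/10$ if $Z<2V+a$. The rest of the algorithm sees a referee's pool only through that referee's decisions. So Lemma~\ref{lem:fs} applies to each referee, and a union bound finishes the proof.
\end{proof}

For a bounded function $u$ and $j\ge1$, define the potentials
\[
\Phi_0(u):=\E_\bx\log\sum_ze^{u(\bx,z)},\qquad
\Phi_j(u):=\frac1s\sum_{S_j}(e^{u}-1)+\E_\bx\log\Big(1+\frac1{Km}\sum_ze^{u(\bx,z)}\Big).
\]

\begin{lemma}\label{lem:potential}
\emph{(a)} If $|g|\le1$, then $\Phi_j(u_j+g)-\Phi_j(u_j)\le Q_j[g+g^2]$ for every $j\ge0$.

\noindent\emph{(b)} For every bounded $u$, we have $P[u]\le\Phi_0(u)$.

\noindent\emph{(c)} Fix $j\ge1$, $\gamma>0$, and a bounded $u$ that does not depend on $S_j$. With probability at least $1-e^{-\gamma}$,
\[
P[u]\le\Phi_j(u)+(1+\log(Km))\,\gamma/s .
\]
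\end{lemma}
\begin{proof}
(a) For each $\bx$, the logarithmic term changes by $\log(1+\sum_z\pi_j(z|\bx)(e^{g(\bx,z)}-1))$. Since $\log(1+v)\le v$, the total change is at most $Q_j[e^g-1]\le Q_j[g+g^2]$.

(b) This holds because $u(\bx,\hat y)\le\log\sum_ze^{u(\bx,z)}$.

(c) Let $b:=\log(Km)$. We first claim that
\begin{equation}\label{eq:elementary}
\exp\Big(-\frac{e^v-1}{b+1}\Big)\le1-\frac v{b+1}\qquad\text{for all }v\le b.
\end{equation}
The function $F(v):=e^v-1+(b+1)\log(1-\frac v{b+1})$ vanishes at $0$, and $F'(v)$ has the sign of $1-\frac v{b+1}-e^{-v}$. The latter expression is nonpositive for $v\le0$. It is also concave, zero at $0$, and nonnegative at $b$, so it is nonnegative on $[0,b]$. Thus $F\ge0$ on $(-\infty,b]$, which is \eqref{eq:elementary}.

Write $u=\bar u+(u-b)_+$ with $\bar u:=\min\{u,b\}$. By \eqref{eq:elementary}, the inequality $1-v\le e^{-v}$, and independence,
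\[
\E\exp\Big(\frac{sP[\bar u]-\sum_{S_j}(e^{\bar u}-1)}{b+1}\Big)\le1 .
\]
By Markov's inequality and $\bar u\le u$, with probability at least $1-e^{-\gamma}$,
\[
P[\bar u]\le\frac1s\sum_{S_j}(e^u-1)+\frac{(b+1)\gamma}s .
\]
Moreover, $(u(\bx,\hat y)-b)_+\le\log(1+e^{-b}\sum_ze^{u(\bx,z)})$ pointwise. Take expectations and add the two bounds.
\end{proof}

Let $c_j$ be the number of corrections on link $j$ during the whole run, and set $c_{L+1}:=0$.

\begin{lemma}\label{lem:replay}
With probability at least $1-1/m^2$, both of the following hold.

\noindent\emph{(a)} At the end of the run, $P[u_j]\le\Phi_j(u_j)+(c_j+c_{j+1}+1)a_0$ for $j=1,\dots,L$.

\noindent\emph{(b)} If $c_L=0$, then every test $h$ of the run satisfies $\frac1s\sum_{S_L}(h+h^2)\le P[h]+3P[h^2]+2a_0$.
\end{lemma}
\begin{proof}
Fix $j$ and condition on all randomness other than $S_j$. This comprises the other groups, the referees' pools and coins, and the batches and directions of all $2T$ possible rounds.

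For $E\subseteq\{1,\dots,k\}$, define the \emph{$E$-replay} as follows. Run the algorithm without consulting the referees of links $j$ and $j+1$ (only link $L$ if $j=L$). If the $q$-th comparison lies on one of these links, accept it exactly when $q\in E$. The group $S_j$ appears only in the predicates sent to these referees. Hence the $E$-replay, and in particular its final function $u_j^E$, does not depend on $S_j$. The actual run equals the $E$-replay when $E$ is its own set of acceptances on these links, and then $|E|=c_j+c_{j+1}$.

Apply Lemma~\ref{lem:potential}(c) to each $u_j^E$ with $\gamma=(|E|+1)I$. Since $e^I\ge k$, the failure probabilities sum to at most
\[
\sum_Ee^{-(|E|+1)I}=e^{-I}(1+e^{-I})^k\le e^{1-I}.
\]
So (a) fails with probability at most $Le^{1-I}$.

For (b), take $j=L$. If $c_L=0$, the run equals the $\emptyset$-replay. That replay forms at most $k$ tests, none of which depends on $S_L$. For such a test let $g:=(h+h^2)/2$. Then $|g|\le|h|\le1$, so $P[e^g]\le\exp(P[g]+P[h^2])$. Markov's inequality gives $\frac1s\sum_{S_L}g\le P[g]+P[h^2]+I/s$, except with probability $e^{-I}$. Doubling this gives the bound in (b). The total failure probability is at most $(eL+k)e^{-I}\le4ke^{-I}=1/m^2$.
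\end{proof}

\begin{lemma}\label{lem:chain}
With probability at least $1-2/m^2$, both of the following hold.

\noindent\emph{(a)} There are fewer than $m$ corrections, and their values $V$ sum to at most $ma$.

\noindent\emph{(b)} In every round that ends with a gradient step, each test $h$ of that round satisfies
\[
Q_0[h]-P[h]\le3P[h^2]+A .
\]
\end{lemma}
\begin{proof}
We work on the events of Lemmas~\ref{lem:decisions} and~\ref{lem:replay}. Let $\Phi:=\sum_{j=0}^L2^j\Phi_j(u_j)$ and $W:=\sum_{j=1}^L2^{j-1}c_j$.

(a) Since $\log K\le sa_0\le2^La_0$, the initial value of $\Phi$ is at most $\log K+2^{L+1}/m\le3\cdot2^La_0$. By Lemma~\ref{lem:potential}(a) and Lemma~\ref{lem:decisions}, a correction on link $j$ changes $\Phi$ by at most
\[
2^{j-1}Q_{j-1}[-\phi+\phi^2]+2^jQ_j[\phi/2+\phi^2/4]\le-2^{j-1}(Z-V)\le-2^{j-1}(V+a).
\]
Writing $\sum V$ for the sum over all corrections, we obtain
\[
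\Phi_{\mathrm{final}}\le3\cdot2^La_0-14Wa_0-\sum V .
\]
On the other hand, \eqref{eq:correct} preserves $\sum_j2^ju_j=0$, so $\sum_j2^jP[u_j]=0$. By Lemma~\ref{lem:potential}(b) and Lemma~\ref{lem:replay}(a),
\[
\Phi_{\mathrm{final}}\ge-a_0\sum_{j=1}^L2^j(c_j+c_{j+1}+1)\ge-(3W+2\cdot2^L)a_0 .
\]
Together these give $11Wa_0+\sum V\le5\cdot2^La_0$. Hence $W<2^{L-1}<m$ and $\sum V\le10ma_0\le ma$, which proves (a). The bound $W<2^{L-1}$ also forces $c_L=0$.

(b) The cap of $m$ corrections is never reached. So in a round with a gradient step, all comparisons were submitted and rejected. By Lemma~\ref{lem:decisions}, for each link $j$ and test $h$,
\[
Q_{j-1}[\phi-4\phi^2]\le Q_j[\phi+4\phi^2]+3a .
\]
Multiply by $32L$. By \eqref{eq:params} we have $32L\cdot4\phi^2\le h^2/(2L)$, so \eqref{eq:phi} gives
\[
Q_{j-1}\Big[h+\frac{j-1}Lh^2\Big]\le Q_j\Big[h+\frac jLh^2\Big]+96La .
\]
Chaining these inequalities over $j=1,\dots,L$ yields $Q_0[h]\le Q_L[h+h^2]+96L^2a$.

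Since $c_L=0$, we have $u_L=0$ throughout, and so $\sum_z\pi_L(z|\bx)\le1/m$. By Lemma~\ref{lem:replay}(b),
\[
Q_L[h+h^2]\le P[h]+3P[h^2]+2a_0+2/m .
\]
Finally, $96L^2a+2a_0+2/m\le A$.
\end{proof}

We next pass from scalar tests to gradients. Let $\bb_t:=Q_0[\nabla\ell(\bw_t;\cdot)]-P[\nabla\ell(\bw_t;\cdot)]$, where $Q_0$ is taken in the round in which step $t$ is made.

\begin{lemma}\label{lem:bias}
We have $\frac1T\sum_{t=1}^T\E\|\bb_t\|^2\le C\mathcal E$.
\end{lemma}
\begin{proof}
By smoothness and the choice of $\mu$, the probes of both methods satisfy
\begin{equation}\label{eq:probe}
|D_\zeta(\bx,z)-\langle\zeta,\nabla\ell(\bw;\bx,z)\rangle|\le\kappa\|\zeta\|^2,\qquad\kappa:=\frac G{36(d+2)(R+1)m}.
\end{equation}
Condition on the history before the directions of a round are drawn. Let $\bw$ be the current iterate, write $\bg(\bx,z):=\nabla\ell(\bw;\bx,z)$, and set $\bb:=Q_0[\bg]-P[\bg]$. Choose $\lambda\in\Gamma\cap[-R,R]$ within $1/m$ of a minimizer in the definition of $\sigma_*^2(\bw)$. Put $\br(\bx,z):=\bg(\bx,z)-\lambda\bg(\bx,f(\bx))$ and $\nu^2:=P[\|\br-P[\br]\|^2]$. The triangle inequality in $L^2$ gives $\nu\le\sigma_*(\bw)+\rho+G/m$.

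Call a direction $\zeta$ \emph{good} if all of the following hold:
\begin{gather*}
\text{(i) }|\langle\zeta,\bb\rangle|\ge\|\bb\|/2,\qquad
\text{(ii) }P[\langle\zeta,\br-P[\br]\rangle^2]\le36\nu^2,\qquad
\text{(iii) }|\langle\zeta,P[\br]\rangle|\le(R+1)B,\\
\text{(iv) }(P+Q_0)[(|\langle\zeta,\bg\rangle|-B)_+]\le G/m,\qquad
\text{(v) }\|\zeta\|^2\le36d .
\end{gather*}
Condition (i) has probability at least $0.617$. Each of the others fails with probability at most $1/36$, by Markov's inequality. For (iii), apply it to the square and use $\|P[\br]\|\le(R+1)G$ and $B\ge6G$. For (iv), a standard normal $X$ has $\E(|X|-c)_+\le e^{-c^2/2}$ for $c\ge0$, so the left side has mean at most $2Gm^{-18}$. Thus $\zeta$ is good with probability at least $1/2$. It follows that every round contains a good direction, except with probability $2T\cdot2^{-J}\le1/m^2$.

Assume this event and that of Lemma~\ref{lem:chain}. Consider a round with a gradient step, and a good $\zeta$ from that round. By (iii), some $\theta\in\Gamma$ lies within $1/m$ of $\langle\zeta,P[\br]\rangle/B$. Let $h$ be the test \eqref{eq:test} with these $\zeta,\lambda,\theta$ and with $\tau=1$. By \eqref{eq:probe} and (v), each probe errs by at most $G/((R+1)m)$. Since $\clip$ is $1$-Lipschitz,
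\[
2|h|\le\frac{|\langle\zeta,\br-P[\br]\rangle|}B+\frac2m .
\]
By (ii), $\omega:=\sqrt{P[h^2]}$ is therefore at most $3\nu/B+1/m$.

Apply Lemma~\ref{lem:chain}(b) to the tests $\pm\tau h$. For every $\tau\in\{1/m,2/m,\dots,1\}$, this gives
\[
|Q_0[h]-P[h]|\le3\tau\omega^2+A/\tau .
\]
If $\omega\le\sqrt A$, take $\tau=1$. Otherwise $1/m\le\sqrt A/\omega<1$, and we take a grid point $\tau\in[\sqrt A/(2\omega),\sqrt A/\omega]$. In both cases, $|Q_0[h]-P[h]|\le5\omega\sqrt A+A$.

The control variate in $h$ depends only on $\bx$, so it has the same mean under $Q_0$ and $P$. Hence $2B(Q_0-P)[h]=(Q_0-P)[B\clip(D_\zeta/B)]$. Also,
\[
|B\clip(D_\zeta/B)-\langle\zeta,\bg\rangle|\le G/m+(|\langle\zeta,\bg\rangle|-B)_+ .
\]
With (i) and (iv), we obtain
\[
\|\bb\|/2\le|\langle\zeta,\bb\rangle|\le2B(5\omega\sqrt A+A)+3G/m .
\]
Substitute the bounds on $\omega$ and $\nu$, and use $1/m\le\min\{A,\sqrt A\}$ and $G\le B/6$. This shows that
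\[
\|\bb_t\|\le60\sqrt A\,(\sigma_*(\bw_t)+\rho)+35AB\qquad\text{for all }t\le T,
\]
with probability at least $1-3/m^2$. On the remaining event, $\|\bb_t\|\le2G$. Square, take expectations, and use $A\le C\Lambda/m$.
\end{proof}

The last lemma is the usual error recursion for STORM. We write $\E_\xi$ for the mean over a fresh sample, with the function held fixed.

\begin{lemma}\label{lem:storm}
In \eqref{eq:storm}, suppose that each $\psi_i$ is determined before $\mathcal B_i$ is drawn and that $\E_\xi\|\psi_i\|^2\le U^2$. Then $\be_i:=\bv_i-\E_\xi\psi_i$ satisfies
\[
\sum_{i=1}^{2T}\E\|\be_i\|^2\le U^2+2\sum_{i=2}^{2T}\E\,\E_\xi\|\psi_i-\psi_{i-1}\|^2+\frac{4U^2T}{N^2}.
\]
\end{lemma}
\begin{proof}
Let $p:=1/N$. Given the past, $\be_i-(1-p)\be_{i-1}$ is a centered average of $N$ independent copies of $(\psi_i-\psi_{i-1})+p\psi_{i-1}$. Hence $\E\|\be_1\|^2\le pU^2$, and for $i\ge2$,
\[
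\E\|\be_i\|^2\le(1-p)\E\|\be_{i-1}\|^2+2p\,\E\,\E_\xi\|\psi_i-\psi_{i-1}\|^2+2p^3U^2 .
\]
Sum over $i$, rearrange, and divide by $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:first}]
Let $i(t)$ be the round in which step $t$ is made. Set $\bg_t:=\bv_{i(t)}+\bv'_{i(t)}$ and $\Upsilon:=\sum_{t=1}^T\E\|\bg_t\|^2$. Let $\be_i:=\bv_i-\E_\bx\psi_i$ and $\be_i':=\bv_i'-\E_{(\bx,y)}\psi_i'$. Then
\[
\bg_t-\nabla\loss(\bw_t)=\be_{i(t)}+\be'_{i(t)}+\bb_t .
\]
For the analysis, extend the run to exactly $2T$ rounds by repeating the last functions $\psi_i$ and $\psi_i'$.

We first bound how much these functions move. Step $t$ changes $\psi_i$ pointwise by at most $\beta\eta\|\bg_t\|$, and $\psi_i'$ by at most $2\beta\eta\|\bg_t\|$. A correction never changes $\psi_i'$, and it changes $\psi_i$ only if it lies on link $1$. In that case $\pi_0$ is replaced by $\pi_0^+\propto\pi_0e^{-\phi}$, and for each $\bx$,
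\[
\sum_z|\pi_0^+-\pi_0|\le\Big|1-\sum_z\pi_0e^{-\phi}\Big|+\sum_z\pi_0|e^{-\phi}-1|\le2\sum_z\pi_0|e^{-\phi}-1|\le3\sum_z\pi_0|\phi| .
\]
By Jensen's inequality, $\E_\bx\|\psi_{i+1}-\psi_i\|^2\le9G^2Q_0[\phi^2]\le9G^2\min\{V,1\}$. There are never more than $m$ corrections. So by Lemma~\ref{lem:chain}(a), their total expected contribution is at most $9G^2(ma+1)\le C\Lambda G^2$.

The rounds $i(t)$ are distinct, so Lemma~\ref{lem:storm} yields
\begin{align*}
\sum_{t=1}^T\E\|\be_{i(t)}\|^2&\le2\beta^2\eta^2\Upsilon+C\Lambda G^2+\frac{4G^2T}{N^2},\\
\sum_{t=1}^T\E\|\be'_{i(t)}\|^2&\le8\beta^2\eta^2\Upsilon+\rho^2+\frac{16\rho^2T}{(n+1)^2}.
\end{align*}
The second bound also holds for $n=0$, because then $\|\be_i'\|\le\rho$.

By smoothness,
\[
\loss(\bw_{t+1})\le\loss(\bw_t)-\frac\eta2\|\nabla\loss(\bw_t)\|^2+\frac\eta2\|\bg_t-\nabla\loss(\bw_t)\|^2-\frac\eta2(1-\beta\eta)\|\bg_t\|^2 .
\]
Sum over $t$, and bound the squared error by three times the sum of the squares of its three parts. With Lemma~\ref{lem:bias} and $\rho\le2G$, we get
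\[
T\bar\Xi_T\le\frac{2\Delta_1}\eta+(30\beta^2\eta^2+\beta\eta-1)\Upsilon+C\Lambda G^2+CT\Big(\frac{G^2}{N^2}+\frac{\rho^2}{(n+1)^2}+\mathcal E\Big).
\]
For $\eta=1/(6\beta)$ the coefficient of $\Upsilon$ is zero. Dividing by $T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $N:=\lceil M^{1/3}\rceil$ and $T_0:=M^{2/3}/(C_1\log^5(4KRM))$, where $C_1$ is a large absolute constant. Whenever $4\le m\le T\le T_0$, we have $\Lambda\le\log^5(4KRM)$, and the algorithm uses at most $M$ ML-labeled points. Also, $G^2/N^2\le G^2M^{-2/3}$.

(a) Take $n=0$, $T=\lfloor T_0\rfloor$ and $m=\min\{m_0,T\}$. The terms of Theorem~\ref{th:first} that contain $\rho$ are $\tilde O(G^2/m_0^2)$. If $m=m_0$, then \eqref{eq:headline} follows at once. If $m=T$, it follows because $\mathcal E=\tilde O(G^2/T)=\tilde O(G^2M^{-2/3})$.

(b) Take $n=\lceil(m_0\rho^2/G^2)^{1/3}\rceil$ and $m=T=\lfloor\min\{m_0/(2n+1),T_0\}\rfloor$. At most $(2n+1)T\le m_0$ true labels are used. The claim follows from $\mathcal E=\tilde O(G^2/T)$ and
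\[
\frac{\rho^2}{(n+1)^2}\le G^2\Big(\frac\rho{Gm_0}\Big)^{2/3},\qquad
\frac1T=\tilde O\Big(\frac1{m_0}+\Big(\frac\rho{Gm_0}\Big)^{2/3}+\frac1{M^{2/3}}\Big).
\]

If either choice gives $m<4$, the claimed bound is at least $G^2$ once its hidden factors are large enough. In that case it suffices to return $\bw_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $d=1$, $w_1=0$ and $f\equiv1$, and let $y\in\{-1,1\}$ be independent of $\bx$. Define $\ell(w;\bx,z):=H(w)+\sigma zw$, where $H(0)=0$ and $H'(w)=\frac G2\clip(2\beta w/G)$. This loss is $\beta$-smooth and $G$-Lipschitz, and $\sigma_*^2(w)\le\sigma^2\Var(y)\le\sigma^2$.

The two problems share the same feature distribution and have $\E y=\pm\alpha$, where $\alpha:=1/(4\sqrt{m_0})$. Their objectives $\loss_\pm(w)=H(w)\pm\sigma\alpha w$ have $\Delta_1=\sigma^2\alpha^2/(2\beta)$. They also satisfy $\loss_+'(w)^2+\loss_-'(w)^2\ge2\sigma^2\alpha^2$ for every $w$.

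Only the true labels distinguish the two problems. The Kullback--Leibler divergence between the two laws of the labels is $m_0\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac16$. By Pinsker's inequality, the two laws of $\hat w$ are within $1/2$ in total variation. Integrating the pointwise bound against their common part gives
\[
\E_+[\loss_+'(\hat w)^2]+\E_-[\loss_-'(\hat w)^2]\ge\sigma^2\alpha^2=\frac{\sigma^2}{16m_0}.
\]
One of the two terms is therefore at least $\sigma^2/(32m_0)$.
\end{proof}

\section{Proofs of the Theoretical Results in Section~\ref{sec:zeroth}}\label{app:zeroth}

\begin{proof}[Proof of Theorem~\ref{th:zeroth}]
Let $\E_t$ denote expectation given everything that precedes the draw of $\zeta$ and $\mathcal B$ in step $t$. Put $\bar\bg_t:=Q_0[\nabla\ell(\bw_t;\cdot)]$, so that $\|\bar\bg_t-\nabla\loss(\bw_t)\|\le\|\bb_t\|+\rho$. Let $\hat\bg_t$ be the average of $\sum_z\pi_0(z|\bx)\nabla\ell(\bw_t;\bx,z)$ over $\mathcal B$. It is conditionally independent of $\zeta$, it has mean $\bar\bg_t$, and $\E_t\|\hat\bg_t\|^2\le\|\bar\bg_t\|^2+G^2/N$.

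By \eqref{eq:probe}, $\bq_t=\langle\hat\bg_t,\zeta\rangle\zeta+\xi\zeta$ with $|\xi|\le\kappa\|\zeta\|^2$, and $\kappa(d+2)\le G/m$. We use the Gaussian moments
\[
\E[\langle\bv,\zeta\rangle^2\|\zeta\|^2]=(d+2)\|\bv\|^2,\qquad\E\|\zeta\|^4\le(d+2)^2,\qquad\E\|\zeta\|^6\le(d+2)^3 .
\]
For a unit vector $\bv$, Cauchy--Schwarz gives $|\E_t[\xi\langle\bv,\zeta\rangle]|\le(\E_t\xi^2)^{1/2}\le G/m$. Therefore
\[
\|\E_t\bq_t-\bar\bg_t\|\le\frac Gm,\qquad
\E_t\|\bq_t\|^2\le2(d+2)\Big(\|\bar\bg_t\|^2+\frac{G^2}N+\frac{G^2}{m^2}\Big).
\]
Write $\nabla_t:=\nabla\loss(\bw_t)$. By smoothness,
\[
\E_t\loss(\bw_{t+1})\le\loss(\bw_t)-\eta\langle\nabla_t,\bar\bg_t\rangle+\frac{\eta G}m\|\nabla_t\|+\beta\eta^2(d+2)\Big(\|\bar\bg_t\|^2+\frac{G^2}N+\frac{G^2}{m^2}\Big).
\]
We have $2\langle\nabla_t,\bar\bg_t\rangle=\|\nabla_t\|^2+\|\bar\bg_t\|^2-\|\bar\bg_t-\nabla_t\|^2$ and $\frac Gm\|\nabla_t\|\le\frac14\|\nabla_t\|^2+\frac{G^2}{m^2}$. Since $\beta\eta(d+2)\le1/2$, the terms in $\|\bar\bg_t\|^2$ have a nonpositive sum and can be dropped. Summing over $t$ and dividing by $\eta T/4$ gives
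\[
\bar\Xi_T\le\frac{4\Delta_1}{\eta T}+\frac{4\beta\eta(d+2)G^2}N+\frac{6G^2}{m^2}+\frac4T\sum_{t=1}^T\big(\E\|\bb_t\|^2+\rho^2\big).
\]
For the stated $\eta$, the first term is at most $8\beta\Delta_1\big(\frac{d+2}T+\sqrt{\frac{d+2}{NT}}\big)$, and the second is at most $2G^2\sqrt{\frac{d+2}{NT}}$. By Lemma~\ref{lem:bias}, the remaining terms are at most $C(\rho^2+\mathcal E)$.
\end{proof}

\end{document}
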